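# Polynomial-Time Algorithms for Sparse Regression with an Unknown Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sparse linear regression with correlated Gaussian features: from $n$ noisy samples in dimension $d$, we want to learn a $k$-sparse linear function with small prediction error.

When the dependency graph of the features has bounded treewidth, the minimax rate is known to be attainable in polynomial time, provided that the graph is given. We attain it without the graph. For treewidth $t$, our algorithm takes time $d^{O(t+1)}$, up to a factor of $n$ and a logarithm, and has error $O(\sigma^2 k\log(ed/k)/n)$. The constant in this rate is absolute: it depends neither on the condition number nor on $t$. The same rate holds in the presence of a bounded number of hidden factors. Our method carries the merging argument for segmented regression from the line to a tree decomposition that the algorithm never sees.

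## 1 Introduction

In *sparse linear regression*, we observe pairs $(x_i,y_i)$ with $y_i=\langle\theta,x_i\rangle+\xi_i$, where $\theta\in\mathbb R^d$ has at most $k$ nonzero entries and $\xi_i$ is noise. The statistical side of this problem is settled. For Gaussian features with any covariance, exhaustive search over supports gives prediction error $O(\sigma^2k\log(ed/k)/n)$, and this is optimal already for independent features [RWY11, Ver12]. The computational side is much less clear. The guarantees for the Lasso and for greedy selection deteriorate with the restricted condition number [BRT09, Zha11, AS21], and for worst-case designs there is evidence that some such loss is necessary [ZWJ14, LMW26].

This paper concerns features whose *dependency graph* has small treewidth. Random walks and autoregressive processes are examples, and they can be arbitrarily ill-conditioned. Kelner, Koehler, Meka, and Rohatgi [KKMR21] showed that the Lasso can need $\Omega(\sqrt d)$ samples here, even for $k=2$. They also showed that a preconditioner built from a tree decomposition brings the dependence on $d$ down to logarithmic. Their algorithm takes the graph as input, which leaves open the case of an unknown graph. One cannot simply learn the graph first, because that requires a lower bound on the strength of every edge [WWR10].

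Our main result is that the graph is not needed. For every fixed treewidth, a local search attains the minimax rate in polynomial time. It is given neither the graph, nor the covariance, nor the noise level.

We build on the analysis of greedy merging for segmented regression by Acharya, Diakonikolas, Li, and Schmidt [ADLS16]. Their observation is that if a fit has many more than $k$ pieces, then most pieces contain no true breakpoint, and these can be merged cheaply. Piecewise constant regression is sparse regression on step functions. The inverse Gram matrix of the step functions is tridiagonal, so the dependency graph is a path. On a general graph, we take a piece to be a region of a tree decomposition, and we *merge* it by replacing the features inside it with the few features on its boundary. The algorithm can try every small replacement, so the decomposition is needed only in the proof.

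## 2 Preliminaries

We are given $n$ independent samples from the model
$$y_i=\langle\theta,x_i\rangle+\xi_i,\qquad x_i\sim N(0,\Sigma),\quad \xi_i\sim N(0,\sigma^2),\tag{1}$$
where $\xi_i$ is independent of $x_i$, $\sigma>0$, $d\ge2$, and $\|\theta\|_0\le k$ with $1\le k\le d$. The error of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|_\Sigma^2$, where $\|z\|_\Sigma^2=z^T\Sigma z$.

The *graph* of a positive definite matrix $\Theta$ joins $i\neq j$ when $\Theta_{ij}\ne0$. A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The graph has *treewidth* at most $t$ if all bags can be taken to have size at most $t+1$.

**Definition 1.** A matrix $\Sigma$ is *$(t,h)$-structured* if $\Sigma=\Theta^{-1}+BB^T$, where $\Theta\succ0$ has a graph of treewidth at most $t$ and $B\in\mathbb R^{d\times h}$.

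The case $h=0$ is the model of [KKMR21]. The case $t=0$ is the factor model studied in [KKMR24]. In general, the definition allows $h$ unobserved variables with arbitrary connections to the observed ones. We assume nothing about the magnitudes of the entries of $\Theta$, $B$, or $\theta$.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. For $S\subseteq[d]$, let $P_S$ be the orthogonal projection onto the span of the columns in $S$, and define
$$\mathrm{err}(S)=\|y-P_Sy\|^2,\qquad \Phi_\lambda(S)=\mathrm{err}(S)+\lambda|S|.$$
Throughout, $C$ is a sufficiently large absolute constant, $O(\cdot)$ hides only absolute constants, and running times count arithmetic operations.

### 2.1 Our Contributions

**Theorem 2** (informal version of Theorems 13 and 14). *Let $\Sigma$ be $(t,h)$-structured and let $n\ge Ck\log(ed/k)$. Given $X$, $y$, $k$, $t$, and $h$, the algorithm* LocalMerging *outputs, with probability $0.99$, a $9k$-sparse vector $\hat\theta$ with*
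$$\|\hat\theta-\theta\|_\Sigma^2\le O\!\left(\frac{\sigma^2k\log(ed/k)}{n}\right).$$
*Its running time is $n\,d^{O((t+1)(h+1))}$ times a logarithm of $n$ and of the signal-to-noise ratio.*

If we accept $\log d$ in place of $\log(ed/k)$, the algorithm does not need $k$. It then also recovers the support exactly under an identifiability condition (Theorem 15).

The algorithm minimizes $\Phi_\lambda$ by changing a bounded number of features at a time, and it halves $\lambda$ whenever it gets stuck. An example shows why merging is needed in addition to deleting features. Take independent features $p_0,\dots,p_r$, together with features $g_j$ equal to $p_j-p_{j-1}$ plus a tiny independent perturbation. The graph is a chain of triangles, so $t=2$. The response $p_r-p_0$ is fitted almost perfectly by the wasteful set $\{g_1,\dots,g_r\}$, and deleting any one member spoils the fit. But replacing a run $g_{i+1},\dots,g_j$ by its boundary $\{p_i,p_j\}$ costs almost nothing.

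Our main structural result (Lemma 10) shows that the difference between any two sparse vectors is a sum of small replacements of this kind. Their squared norms add up to at most that of the difference, and their boundaries use few extra features in total.

The constant in the exponent of our running time is large, and we have not optimized it. We make no claim that the algorithm is practical as stated.

### 2.2 Comparison to prior work

**Known structure.** Given the graph, and for $h=0$, the preconditioned Lasso of [KKMR21] has error $O(\sigma^2kt\log^{1/2}(t)\log^2(d)/n)$. A thresholding variant in the same paper removes one factor of $\log d$. We do not need the graph, and our rate has no factor of $t$. On the other hand, their running time is polynomial even when $t$ grows. The algorithms of [KKMR23] handle covariances with few outlying eigenvalues, and they take $\Sigma$ as input.

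**Unknown structure.** For factor models, the rescaled Lasso of [KKMR24] runs in polynomial time for all $h$ and uses a number of samples quadratic in $k$. For fixed $h$, we make this linear. The regression result of [KKMM20] requires the features and the response to be jointly walk-summable. The algorithm of [CMS25] allows any covariance, but it assumes a uniformly random support and uses $\mathrm{poly}(k)$ samples. We know of no earlier polynomial-time algorithm that attains the minimax rate on an unknown graph, even for $t=2$ and $h=0$.

The paper [KKMR24] also gives evidence that polynomial-time algorithms need about $k^2$ samples when $\Sigma$ is the identity minus a $k$-sparse rank-one term. Such a matrix is $(k,0)$-structured. This suggests that a guarantee like ours, with no statistical dependence on $t$, cannot be achieved in time polynomial in $t$.

**Merging and local search.** The algorithms of [ADLS16] start from the finest partition and only merge. With $n<d$, the full set of features interpolates the data, so we start from the empty set and also allow additions. Local search for $\Phi_\lambda$ is an established method [Efr60, Zha11, HM20], and what is new here is the guarantee.

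Several tools in the proof come from elsewhere. Comparing a local and a global optimum through small separators is a technique from geometric approximation algorithms [MR10, CH12, CKM16]. Our clustering of a tree follows [Fre85], and the proof of Lemma 9 is a polytope rounding argument in the style of [BF81]. The stopping rule estimates the noise from the residual, as the scaled Lasso does [SZ12].

### 2.3 Agnostic guarantees

Our structural result does not involve the response. In Section 5, we use this to compete with the best $k$-sparse fit to an arbitrary $y$. We also obtain a polynomial-time approximation scheme for minimizing $\Phi_\lambda$ on fixed designs whose Gram matrix is $(t,h)$-structured.

### 2.4 Mathematical Preliminaries

**Fact 3** (Markov property; see [Lau96]). *Let $x\sim N(0,\Theta^{-1})$, and fix an edge of a tree decomposition of the graph of $\Theta$. Let $A$ be the intersection of its two bags, and let $V'$ and $V''$ be the unions of the bags on its two sides. For every $K\subseteq[d]$, the vectors $x_{V'}$ and $x_{V''}$ are independent given $x_{A\cup K}$.*

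**Fact 4** ([LM00]). *Let $Z$ be $\chi^2$-distributed with $r$ degrees of freedom, and let $u>0$. Each of the inequalities $Z\le 2r+3u$ and $Z\ge r-2\sqrt{ru}$ fails with probability at most $e^{-u}$.*

**Fact 5** ([DS01]). *Let $s\le n$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times s$ standard Gaussian matrix are within $\sqrt s+u$ of $\sqrt n$.*

**Definition 6.** The matrix $X$ has *distortion $\kappa$ at sparsity $s$* if there is a $c>0$ such that $c\|z\|_\Sigma^2\le\|Xz\|^2\le\kappa c\|z\|_\Sigma^2$ for all $s$-sparse $z$.

For a failure probability $\delta\in(0,1)$, we fix parameters satisfying
$$\ell\ge\ln\frac{ed}{k}+\frac1k\ln\frac4\delta,\qquad n\ge Ck\ell,\qquad \nu=8\sigma^2\ell.\tag{2}$$

**Lemma 7.** *Assume (2), and fix a set $S^*$ with $|S^*|\le k$. Each of the following holds with probability at least $1-\delta/4$.*

*(a) For all $11k$-sparse $z$, we have $\frac{20}{21}n\|z\|_\Sigma^2\le\|Xz\|^2\le\frac{22}{21}n\|z\|_\Sigma^2$. In particular, $X$ has distortion $1.1$ at sparsity $11k$.*

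*(b) We have $n\sigma^2/2\le\|\xi\|^2\le2n\sigma^2$.*

*(c) For all $S\subseteq[d]$, we have $\|P_{S\cup S^*}\xi\|^2\le\nu(k+|S\setminus S^*|)$.*

*Proof.* For (a), there are at most $(ed/k)^{11k}$ sets $T$ of size $\min(11k,d)$. Apply Fact 5 to each matrix $X_T\Sigma_{TT}^{-1/2}$, with $u^2$ a large constant multiple of $k\ell$, and take a union bound. Part (b) follows from Fact 4 with $u=n/16$ for the lower bound. For the upper bound, apply Fact 5 to the $n\times1$ matrix $\xi/\sigma$ with $u=\sqrt n/4$.

For (c), condition on $X$. The number of choices of $S\setminus S^*$ of size $j$ is at most $\binom dj\le(ed/k)^{j+k}$. For each choice, the projection has rank at most $j+k$. Fact 4 with $u=2(j+k)\ell$ then gives the claimed bound. The total failure probability is at most
$$\sum_{j\ge0}(ed/k)^{j+k}e^{-2(j+k)\ell}\le\frac\delta4\sum_{j\ge0}e^{-(j+k)}\le\frac\delta4.\qquad\square$$

## 3 Dividing an error vector into pieces

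This section involves no samples. Fix a $(t,h)$-structured matrix $\Sigma=\Theta^{-1}+BB^T$, a vector $w$ supported in a set $S$, and a vector $v$ supported in a set $S^*$. We think of $w$ as the current fit and of $v$ as the target. Define
$$z=v-w,\qquad K=S\cap S^*,\qquad M=S^*\setminus S,\qquad F=S\setminus S^*,\qquad m=|M|+|F|.$$
Thus $M$ contains the missing features and $F$ contains the falsely included ones. We write $z|_W$ for the vector that agrees with $z$ on $W$ and is zero elsewhere.

### 3.1 Pieces from a tree decomposition

We first ignore the hidden factors.

**Lemma 8.** *Let $L\ge1$ be an integer. For some $N\le\max(1,2m/L)$, there are a partition of $M\cup F$ into possibly empty sets $W_1,\dots,W_N$, sets $\partial_1,\dots,\partial_N\subseteq[d]$, and vectors $z_1,\dots,z_N$ such that:*

1. *$|W_a|\le2L$ and $|\partial_a|\le3(t+1)$ for all $a$, and $\partial_1=\emptyset$ if $N=1$;*
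2. *$\sum_az_a=z$, and $z_a^T\Theta^{-1}z_b=0$ whenever $a\ne b$;*
3. *$z_a-z|_{W_a}$ is supported in $K\cup\partial_a$.*

*Proof.* Take a tree decomposition with bags of size at most $t+1$. By duplicating bags, we may assume that the tree is rooted, that every node has at most two children, and that each $i\in M\cup F$ is assigned its own node whose bag contains $i$. Call these $m$ nodes *marked*.

We divide the tree into connected clusters, working from the leaves upward. At each node, we form a cluster from that node and the still open clusters of its children. We close this cluster if it has at least $L$ marked nodes, if two closed clusters hang directly below it, or if the node is the root. An open cluster has fewer than $L$ marked nodes and at most one child cluster. Hence every closed cluster has fewer than $2L$ marked nodes and at most two child clusters.

Let $N$ be the number of clusters, and let $H\le m/L$ be the number with at least $L$ marked nodes. Suppose that $N\ge2$. Every leaf of the tree of clusters is among these $H$, so at most $H-1$ clusters have two children. The only other possible cluster is the root. Therefore $N\le2H\le2m/L$.

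Number the clusters so that parents come before their children. Let $U_a$ be the union of the bags in cluster $a$, and let $W_a\subseteq U_a$ consist of the features assigned to its nodes. For $a\ge2$, let $A_a$ be the intersection of the two bags on the edge joining cluster $a$ to its parent, and let $A_1=\emptyset$. Let $\partial_a$ be the union of $A_a$ and the sets $A_b$ for the children $b$ of $a$. This gives the first property.

Now let $x\sim N(0,\Theta^{-1})$. Write $\mathbb E_a$ for expectation conditioned on the coordinates in $K\cup U_1\cup\dots\cup U_a$, and write $\mathbb E_0$ for the unconditional expectation. Gaussian conditional expectations are linear, so we can define $z_a$ by
$$\langle z_a,x\rangle=(\mathbb E_a-\mathbb E_{a-1})\langle z,x\rangle.$$
These are martingale differences that sum to $\langle z,x\rangle$, which gives the second property.

For the third property, by linearity it suffices to examine $(\mathbb E_a-\mathbb E_{a-1})x_i$ for each $i\in K\cup M\cup F$. If $i\in K$, it equals $x_i$ for $a=1$ and zero otherwise. If $i\in W_c$, there are three cases.

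*Case 1: $c$ is not in the subtree rooted at $a$.* Then $a\geq2$. The edge above cluster $a$ separates it from cluster $c$ and from clusters $1,\dots,a-1$, and $\mathbb E_{a-1}$ already conditions on $x_{A_a\cup K}$. By Fact 3, $\mathbb E_ax_i=\mathbb E_{a-1}x_i$.

*Case 2: $c=a$.* Then $\mathbb E_ax_i=x_i$. The term $\mathbb E_{a-1}x_i$ is zero if $a=1$. Otherwise it equals $\mathbb E[x_i\mid x_{A_a\cup K}]$ by Fact 3.

*Case 3: $c$ is in the subtree rooted at a child $b$ of $a$.* Then $\mathbb E_ax_i=\mathbb E[x_i\mid x_{A_b\cup K}]$ by Fact 3, and $\mathbb E_{a-1}x_i$ is as in Case 2.

In every case, $(\mathbb E_a-\mathbb E_{a-1})x_i$ equals $\mathbf 1[i\in W_a]\,x_i$ plus a linear function of $x_{K\cup\partial_a}$. $\square$

The analogue of an interval without a breakpoint is a piece with $W_a\cap M=\emptyset$. For such a piece, passing from $w$ to $w+z_a$ is a merge: it removes the features in $W_a\setminus\partial_a$ and adds only features in $\partial_a$.

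### 3.2 Cancelling the hidden factors

When $h>0$, the vectors $B^Tz_a$ may be huge and cancel only in the sum. We therefore combine the pieces into small groups within which they cancel exactly. A few pieces have to be shared between groups.

**Lemma 9.** *Let $c_1,\dots,c_N\in\mathbb R^h$ sum to zero, let $R\ge1$ be an integer, and put $p=(h+1)N/R$. For some $J\le N$, there are vectors $\alpha^1,\dots,\alpha^J\in[0,1]^N$ that sum to the all-ones vector and satisfy*
$$\sum_a\alpha^j_ac_a=0\qquad\text{and}\qquad\|\alpha^j\|_0\le R+2(h+1)\qquad\text{for all }j.$$
*Among all the numbers $\alpha^j_a$, at most $N+p$ are nonzero, and at most $2p$ lie strictly between $0$ and $1$.*

*Proof.* We maintain a remainder $\rho\in[0,1]^N$ with $\sum_a\rho_ac_a=0$, starting from the all-ones vector. Let $I$ be its support. If $|I|\le R+h+1$, we output $\rho$ and stop. Otherwise, consider the polytope
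$$\Big\{\beta\in[0,1]^I:\ \sum_{a\in I}\beta_a\rho_ac_a=0,\ \ \sum_{a\in I}\beta_a=R+h+1\Big\}.$$
It contains a constant vector, so it has a vertex $\beta$. There are $h+1$ equality constraints, so at most $h+1$ coordinates of $\beta$ are fractional. It follows that between $R$ and $R+h+1$ coordinates equal $1$. We output the vector with entries $\beta_a\rho_a$, subtract it from $\rho$, and repeat.

The last step empties the support, and every earlier step removes at least $R$ indices from it. Hence $J\le N$, and there are at most $N/R$ earlier steps. In each of these, at most $h+1$ indices are used without being removed. So there are at most $p$ such uses, and at most $N+p$ uses in all. An entry strictly between $0$ and $1$ belongs to an index that is used at least twice, and these indices have at most $2p$ uses in total. $\square$

### 3.3 The exchange lemma

For $\varepsilon$ with $1/\varepsilon$ a positive integer, define
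$$q=1000\,(t+1)(h+1)/\varepsilon^2.\tag{3}$$

**Lemma 10.** *Suppose that $m\ge1$. For some $J\le m$, there are vectors $u_1,\dots,u_J$ and sets $S_1,\dots,S_J$ such that:*

1. *$\sum_ju_j=z$ and $\sum_j\|u_j\|_\Sigma^2\le\|z\|_\Sigma^2$;*
2. *$w+u_j$ is supported in $S_j$, and $|S\triangle S_j|\le q$;*
3. *$\sum_j|S_j\setminus S|\le|M|+\varepsilon m$ and $\sum_j|S\setminus S_j|\ge|F|-\varepsilon m$.*

*Proof.* Apply Lemma 8 with $L=24(t+1)/\varepsilon$. If $N=1$, then $m\le2L\le q$, and we take $J=1$, $u_1=z$, and $S_1=S^*$. So assume that $2\le N\le2m/L$.

Apply Lemma 9 with $R=16(h+1)/\varepsilon$ to the vectors $c_a=B^Tz_a-B^Tz/N$. Then $J\le N\le m$ and $p=\varepsilon N/16$. Let $u_j=\sum_a\alpha^j_az_a$, so that $\sum_ju_j=z$. We have $B^Tu_j=\gamma_jB^Tz$, where the numbers $\gamma_j=\frac1N\sum_a\alpha^j_a$ are nonnegative and sum to $1$. By the orthogonality in Lemma 8,
$$\sum_j\|u_j\|_\Sigma^2=\sum_a\Big(\sum_j(\alpha^j_a)^2\Big)z_a^T\Theta^{-1}z_a+\Big(\sum_j\gamma_j^2\Big)\|B^Tz\|^2\le z^T\Theta^{-1}z+\|B^Tz\|^2=\|z\|_\Sigma^2.$$
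This is the first property.

Next, define
$$S_j=\Big(S\setminus\bigcup_{a:\,\alpha^j_a=1}W_a\Big)\ \cup\bigcup_{a:\,\alpha^j_a>0}\big((W_a\cap M)\cup\partial_a\big).$$
Consider a coordinate $i\notin S_j$. It lies neither in $K$ nor in any $\partial_a$ with $\alpha^j_a>0$. By Lemma 8, the $i$-th entry of $u_j$ is $\alpha^j_az_i$ if $i\in W_a$, and it is zero if $i\notin M\cup F$.

- If $i\in W_a\cap F$, then $\alpha^j_a=1$, so the $i$-th entry of $w+u_j$ is $v_i=0$.
- If $i\in W_a\cap M$, then $\alpha^j_a=0$, so that entry is $w_i=0$.
- If $i\notin M\cup F$, then $i\notin S$, and that entry is again $w_i=0$.

So $w+u_j$ is supported in $S_j$. Moreover,
$$|S\triangle S_j|\le\big(R+2(h+1)\big)\big(2L+3(t+1)\big)\le q.$$

For the third property, a piece with $\alpha^j_a=1$ is used only once, and it adds $W_a\cap M$ and removes $W_a\cap F$. If all pieces were of this kind and all boundaries were empty, the two sums would be exactly $|M|$ and $|F|$. Each fractional $\alpha^j_a$ worsens either bound by at most $2L$. Each nonzero $\alpha^j_a$ worsens it by at most $3(t+1)$ more, through $\partial_a$. The total loss in either bound is at most
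$$2L\cdot2p+3(t+1)(N+p)\le\frac{\varepsilon LN}{4}+6(t+1)N\le\frac{\varepsilon m}{2}+\frac{\varepsilon m}{2}.\qquad\square$$

## 4 A variance-free local merging algorithm

### 4.1 The local merging algorithm

The algorithm has an accuracy parameter $\varepsilon$, which determines $q$ through (3), and a stopping parameter $\tau$.

> **Algorithm 1.** LocalMerging$(X,y,t,h,\varepsilon,\tau)$
>
> 1. Set $S\gets\emptyset$ and $\lambda\gets\|y\|^2$.
> 2. While $\lambda>\tau\cdot\mathrm{err}(S)$:
>    - (a) Set $\lambda\gets\lambda/2$.
>    - (b) While some $S'$ with $|S\triangle S'|\le q$ has $\Phi_\lambda(S')<\Phi_\lambda(S)-\varepsilon\lambda$, set $S\gets S'$.
> 3. Return a least squares fit $\hat\theta$ supported in $S$.

We call one execution of (a) and (b) a *phase*, and one update of $S$ a *move*. A set is *$\lambda$-stable* if step (b) has no move from it. Every phase ends at a $\lambda$-stable set. The empty set is $\lambda$-stable for all $\lambda\ge\|y\|^2$, so every phase starts at a $2\lambda$-stable set.

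The next lemma compares a stable set with an arbitrary target. We keep the notation of Section 3, with $w$ a least squares fit on $S$, and we put
$$\Gamma(S)=\mathrm{err}(S)-\|y-Xv\|^2,\qquad E=\|X(v-w)\|^2.$$

**Lemma 11.** *Let $S$ be $\lambda$-stable, and let $X$ have distortion $\kappa$ at sparsity $|S|+|M|+\varepsilon m$. Then*
$$\Gamma(S)-(\kappa-1)E\le\lambda\big(|M|-|F|+3\varepsilon m\big).\tag{4}$$
*If $\kappa=1.1$ and $\varepsilon=0.1$, then also*
$$\Gamma(S)+\frac E{12}+\frac{\lambda|F|}{3}\le2\lambda|M|.\tag{5}$$

*Proof.* Let $r=y-Xw$. Expanding $\|y-Xv\|^2=\|r-Xz\|^2$ gives $2\langle r,Xz\rangle=\Gamma(S)+E$. If $m=0$, then $r$ is orthogonal to $Xz$, so $\Gamma(S)=-E$ and both claims hold.

Otherwise, take $u_j$ and $S_j$ from Lemma 10. Each $u_j$ is supported in $S\cup S_j$, which has size at most $|S|+|M|+\varepsilon m$. The distortion bound therefore gives $\sum_j\|Xu_j\|^2\le\kappa E$.

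The vector $w+u_j$ is supported in $S_j$, and $S_j$ is not an improving move. Hence
$$2\langle r,Xu_j\rangle-\|Xu_j\|^2\le\mathrm{err}(S)-\mathrm{err}(S_j)\le\lambda\big(|S_j\setminus S|-|S\setminus S_j|+\varepsilon\big).$$
Summing over the $J\le m$ values of $j$ gives (4).

Similarly, $w+u_j/2$ is supported in $S\cup S_j$, which is not an improving move either. Hence
$$\langle r,Xu_j\rangle-\tfrac14\|Xu_j\|^2\le\lambda\big(|S_j\setminus S|+\varepsilon\big).$$
Summing over $j$ gives
$$\tfrac12\Gamma(S)+\big(\tfrac12-\tfrac\kappa4\big)E\le\lambda\big(|M|+2\varepsilon m\big).$$
For $\kappa=1.1$ and $\varepsilon=0.1$, adding this to (4) yields
$$\tfrac32\Gamma(S)+\tfrac18E\le\tfrac52\lambda|M|-\tfrac12\lambda|F|,$$
which implies (5). $\square$

For the rest of this section, we set $\varepsilon=0.1$ and $\tau=640\,\ell/n$.

### 4.2 Runtime of LocalMerging

We first show that each phase is short and visits only small sets. The size bound matters because the distortion is controlled only for sparse vectors.

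**Lemma 12.** *Let $|S^*|\le k$, and let $X$ have distortion $1.1$ at sparsity $11k$. Consider a phase with parameter $\lambda$ that starts at a set $S_0$ of size at most $9k$. Suppose that every set visited so far in this phase, including $S_0$, satisfies*
$$\Gamma(S)\ge-\frac\lambda{10}\big(k+|S\setminus S^*|\big).\tag{6}$$
*Then all these sets have size at most $9k$, and the phase has made at most $76k$ moves.*

*Proof.* Let $F_0=S_0\setminus S^*$. The set $S_0$ is $2\lambda$-stable, and the sparsity needed in Lemma 11 is at most $9k+k+k$. So (5) gives
$$\Gamma(S_0)+\tfrac23\lambda|F_0|\le4\lambda k.$$
Together with (6), this implies $|F_0|\le7.5k$. It follows that
$$\Gamma(S_0)+\lambda|S_0|\le4\lambda k+\tfrac13\lambda|F_0|+\lambda k\le7.5\lambda k.$$
The quantity $\Gamma(S)+\lambda|S|$ differs from $\Phi_\lambda(S)$ by a constant, so each move decreases it by more than $\lambda/10$. By (6), it is always at least $0.9\lambda|S|-0.1\lambda k$. Hence $|S|\le7.6k/0.9\le9k$, and the number of moves is at most $76k$. $\square$

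**Theorem 13.** *Consider model (1) with a $(t,h)$-structured $\Sigma$, and assume (2). With probability at least $1-\delta$,* LocalMerging *outputs a $9k$-sparse vector in time*
$$n\,d^{O((t+1)(h+1))}\log\!\big(n+n\|\theta\|_\Sigma^2/\sigma^2\big).$$

*Proof.* Take $v=\theta$ and $S^*=\mathrm{supp}(\theta)$, and assume the three events of Lemma 7. For every set $S$,
$$\Gamma(S)\ge\mathrm{err}(S\cup S^*)-\|\xi\|^2=-\|P_{S\cup S^*}\xi\|^2\ge-\nu\big(k+|S\setminus S^*|\big).\tag{7}$$
In particular, if $|S|\le9k$, then $\mathrm{err}(S)\ge n\sigma^2/2-10k\nu\ge n\sigma^2/4$.

Suppose that a phase starts at a set of size at most $9k$. By the test in step 2, its parameter satisfies
$$\lambda>\tau n\sigma^2/8=10\nu.\tag{8}$$
So (7) implies (6), and Lemma 12 applies. By induction, every phase satisfies (8), makes at most $76k$ moves, and visits only sets of size at most $9k$.

By (8), there are at most $\log_2(\|y\|^2/\sigma^2)$ phases, and $\|y\|^2\le3n\|\theta\|_\Sigma^2+4n\sigma^2$. Each search for a move solves at most $(d+1)^q$ least squares problems, each in time $O(nd^2)$. $\square$

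### 4.3 Analysis of LocalMerging

**Theorem 14.** *In the setting of Theorem 13, with probability at least $1-\delta$, the output also satisfies*
$$\|\hat\theta-\theta\|_\Sigma^2\le O\!\left(\frac{\sigma^2k\ell}{n}\right).$$

*Proof.* We assume the same three events. Since $\tau<1$ and $y\neq0$, at least one phase is run. Let $S$ and $\lambda$ be the final values. Inequality (5) gives $\Gamma(S)\le2\lambda k$, and the stopping rule gives $\lambda\le\tau\,\mathrm{err}(S)$. Hence
$$\mathrm{err}(S)\le\|\xi\|^2+2\lambda k\le2n\sigma^2+2k\tau\,\mathrm{err}(S).$$
By (2), we have $2k\tau\le1/2$. So $\mathrm{err}(S)\le4n\sigma^2$, and therefore
$$\lambda\le2560\,\sigma^2\ell.\tag{9}$$
Combining (5), (7), and (8) gives
$$\frac E{12}\le2\lambda k+\nu k+\Big(\nu-\frac\lambda3\Big)|F|\le2.1\,\lambda k.$$
Finally, $\hat\theta-\theta$ is $10k$-sparse, so Lemma 7(a) gives $\|\hat\theta-\theta\|_\Sigma^2\le1.05\,E/n$. $\square$

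The smallest $\ell$ allowed by (2) gives Theorem 2. The choice $\ell=\ln(4ed/\delta)$ is valid for every $k$, so with it the algorithm needs neither $k$ nor $\sigma$.

### 4.4 Recovering the support

Inequality (5) involves only the features on which $S$ and $S^*$ disagree. This yields exact recovery when omitting true features has a noticeable cost.

**Theorem 15.** *In the setting of Theorem 13, let $\ell=\ln(4ed/\delta)$. Suppose that for some $\omega>0$,*
$$\|\theta-u\|_\Sigma^2\ge\omega\,|\mathrm{supp}(\theta)\setminus\mathrm{supp}(u)|\qquad\text{for all }9k\text{-sparse }u.$$
*If $n\ge C(k+\sigma^2/\omega)\ell$, then the final set $S$ equals $\mathrm{supp}(\theta)$ with probability at least $1-\delta$.*

*Proof.* Let $S^*=\mathrm{supp}(\theta)$. There are at most $d^m$ sets $S$ with $|S\triangle S^*|=m$. By Fact 4 with $u=2m\ell$ and a union bound, with probability at least $1-\delta/4$ every set $S$ satisfies
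$$\|(P_{S\cup S^*}-P_{S\cap S^*})\xi\|^2\le\nu\,|S\triangle S^*|.$$
Assume this event and those of Lemma 7.

Let $S$ be the final set, let $T=S\cup S^*$, and now let $v$ be the least squares fit on $S^*$. The projections $P_T-P_S$ and $P_T-P_{S^*}$ are both dominated by $P_T-P_{S\cap S^*}$. Using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and then Lemma 7(a), we obtain
$$\Gamma(S)=\|(P_T-P_S)y\|^2-\|(P_T-P_{S^*})\xi\|^2\ge\tfrac12\|(I-P_S)X\theta\|^2-2\nu m\ge\frac{n\omega}{3}|M|-2\nu m.$$
Substituting this into (5) gives
$$\Big(\frac{n\omega}{3}-2\nu-2\lambda\Big)|M|+\Big(\frac\lambda3-2\nu\Big)|F|\le0.$$
Both coefficients are positive, by (8), (9), and the assumption on $n$. Hence $M=F=\emptyset$. $\square$

## 5 Obtaining agnostic guarantees

We now drop all assumptions on the response. The first result keeps the random design, and it covers noiseless data as well as misspecified models.

**Theorem 16.** *Let $\Sigma$ be $(t,h)$-structured, and let $X$ satisfy Lemma 7(a). Given any $y\in\mathbb R^n$ and $\zeta\in(0,1)$, we can find a set $S$ with $|S|\le10k$ and*
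$$\mathrm{err}(S)\le\min_{|S^*|\le k}\mathrm{err}(S^*)+\zeta\|y\|^2$$
*in time $n\,d^{O((t+1)(h+1))}\log(2k/\zeta)$.*

*Proof.* We may assume that $y\ne0$. Take $\varepsilon=0.1$. If $k<q$, use exhaustive search. Otherwise, run $\lceil\log_2(2k/\zeta)\rceil$ phases, ignoring the test in step 2. Abort as soon as a set has size above $9k$ or a phase exceeds $76k$ moves. Return the visited set with the smallest error. Its size is at most $9k+q\le10k$.

Let $v$ be the best $k$-sparse fit to $y$, and let $S^*$ be its support. If some visited set has $\Gamma(S)<0$, we are done. Otherwise (6) holds throughout, so by Lemma 12 the run is not aborted. By (5), the last set then has $\Gamma(S)\le2\lambda k\le\zeta\|y\|^2$. $\square$

For a fixed design with a structured Gram matrix there is no distortion, and larger moves give an approximation scheme.

**Theorem 17.** *Let $X^TX$ be $(t,h)$-structured, let $\lambda_0>0$, and let $1/\varepsilon\ge10$ be an integer. Given any $y\in\mathbb R^n$, we can find a set $S$ with*
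$$\Phi_{\lambda_0}(S)\le(1+9\varepsilon)\min_{S^*\subseteq[d]}\Phi_{\lambda_0}(S^*)$$
*in time $n\,d^{O((t+1)(h+1)/\varepsilon^2)}\log(2+\|y\|^2/\lambda_0)$.*

*Proof.* Take $\Sigma=X^TX$, so that $\kappa=1$ at every sparsity. Start from $S=\emptyset$ and $\lambda=2^i\lambda_0$, where $i\ge0$ is the least integer with $2^i\lambda_0\ge\|y\|^2$. Run $i$ phases. The resulting set $S$ is $\lambda_0$-stable. For any $S^*$, inequality (4) with $v$ the least squares fit on $S^*$ gives
$$\Phi_{\lambda_0}(S)-\Phi_{\lambda_0}(S^*)\le3\varepsilon\lambda_0\big(|S|+|S^*|\big)\le3\varepsilon\big(\Phi_{\lambda_0}(S)+\Phi_{\lambda_0}(S^*)\big).$$
The approximation ratio is therefore at most $(1+3\varepsilon)/(1-3\varepsilon)\le1+9\varepsilon$.

For the running time, a phase with parameter $\lambda$ starts at a $2\lambda$-stable set $S_0$. By (4), every set $S'$ satisfies $\mathrm{err}(S_0)-\mathrm{err}(S')\le3\lambda d$. So $\Phi_\lambda$ falls by at most $4\lambda d$ during the phase, and there are at most $4d/\varepsilon$ moves. $\square$
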